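\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\sX}{{\mathsf X}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\oE}{\overline{\mathbb E}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ps}[1]{\langle #1 \rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Memory Cost of Sampling in Constant Step\\ Douglas-Rachford Type Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Douglas-Rachford algorithm minimizes a sum of two convex functions while storing one vector, and $m-1$ vectors suffice for $m$ functions. We determine what this count becomes when the functions are expectations, accessed through the proximity operators of one random sample per iteration. We consider splitting schemes with scalar coefficients that are exact on deterministic problems. We ask them to stay near the minimizers, for small constant steps, on every coercive problem whose optimality condition holds with square integrable subgradients. If the $m$ functions share their sample, then $m$ vectors are necessary and sufficient, however many proximal steps an iteration contains. For averaged schemes with $m-1$ vectors and one proximal step per function, the signs of the row sums of one matrix decide which ways of sharing samples are admissible. For these schemes we also find, up to scheme dependent constants, the worst long run mean square error on $\mu$-strongly convex, $L$-smooth problems, for steps $\gamma\le1/\mu$. For the stochastic Douglas-Rachford algorithm it is $\min\{\sigma^2/\mu^2,\,\gamma(1+\gamma L)\sigma^2/\mu\}$, where $\sigma^2$ is the gradient variance at the solution. One more stored vector reduces it to $\gamma\sigma^2/\mu$.
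\end{abstract}

\section{Introduction}

Online learning with losses, regularizers and constraints leads to problems of the form
\begin{equation}
\label{eq:pb}
\min_{w\in\sX}\ H(w)=\sum_{i=1}^m \bE\big(f_i(w,\xi)\big),
\end{equation}
where $\sX$ is a Euclidean space, $m\ge2$, the functions $f_i(\cdot,s)$ are convex, and the random variable (r.v.) $\xi$ is observed through i.i.d.\ copies $\xi_1,\xi_2,\dots$ For two functions $f_1=f$ and $f_2=g$, Salim, Bianchi and Hachem~\cite{sbh} studied the following stochastic form of the Douglas-Rachford algorithm~\cite{lm}:
\begin{align}
y_{n+1}&=\prox_{\gamma f(\cdot,\xi_{n+1})}(x_n),\nonumber\\
z_{n+1}&=\prox_{\gamma g(\cdot,\xi_{n+1})}(2y_{n+1}-x_n),\label{eq:sdr}\\
x_{n+1}&=x_n+z_{n+1}-y_{n+1}.\nonumber
\end{align}
They proved that the iterates spend most of their time near the minimizers when the constant step $\gamma$ is small. We call this property \emph{consistency}. One of their eight assumptions is that $\nabla f(\cdot,s)$ is $L$-Lipschitz. The deterministic algorithm needs no smoothness, so one may hope to drop this assumption, if necessary after changing the coefficients of~\eqref{eq:sdr} or adding proximal steps.

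We show that the obstacle is memory. Call a scheme exact if its fixed points yield the minimizer on deterministic problems. No exact scheme with scalar coefficients that stores a single vector and uses a single sample per iteration is consistent on all nonsmooth strongly convex problems. It is enough, however, to store $z_n$ as well, and to replace the second line of~\eqref{eq:sdr} by
\begin{equation}
\label{eq:repair}
z_{n+1}=\prox_{\frac\gamma2 g(\cdot,\xi_{n+1})}\Big(\frac{2y_{n+1}-x_n+z_n}{2}\Big).
\end{equation}
Consistency of $(z_n)$ then needs only two of the eight assumptions, namely coercivity and a second moment at a solution. Without sampling, this is the Chambolle-Pock iteration~\cite{cp} with product of the steps equal to $1/2$.

More generally, $m$ functions that share their sample require exactly $m$ stored vectors. If $m\ge3$ and the functions split into two independently sampled groups, $m-1$ vectors are enough (Theorem~\ref{th:memory}). Among averaged schemes with $m-1$ vectors and one proximal step per function, we identify the consistent ones (Theorem~\ref{th:sign}). We also find the order of their worst error on strongly convex problems (Theorem~\ref{th:error}). This last result shows that the error of~\eqref{eq:sdr} depends on $L$ even under all the assumptions of~\cite{sbh}.

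For deterministic problems, the least number of stored vectors, or minimal lifting, is $m-1$. This is due to Ryu~\cite{ryu} for $m\le3$ and to Malitsky and Tam~\cite{mt} in general; see also~\cite{mbg}. Families of schemes attaining it were built in~\cite{bcn,tam}, and the averaged ones were characterized in~\cite{acgn}. These works do not consider sampled functions.

On the stochastic side, Hermer, Luke and Sturm~\cite[Prop.~4.3]{hls} proved without smoothness that the stochastic Douglas-Rachford chain converges in law to an invariant measure, if one exists. That result does not locate the measure relative to the minimizers. For a single strongly convex function, the stochastic proximal point algorithm has error $O(\gamma\sigma^2/\mu)$, independently of $L$~\cite{ad,rsd}. Theorem~\ref{th:error} tells exactly which averaged schemes inherit this bound. Additional variables appear in the stochastic primal-dual algorithm of~\cite{bhs-pd}, and are used in~\cite{ccp} to remove a convex graph hypothesis from a stochastic three-operator splitting. Our results show when an additional variable cannot be avoided.

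Section~\ref{sec:not} defines the schemes, Section~\ref{sec:main} states the theorems and Section~\ref{sec:proofs} proves them. Section~\ref{sec:app} returns to the regularized classification problem of~\cite{sbh}.

\section{Notations}
\label{sec:not}

Each $f_i$ is a normal integrand, and $f_i(\cdot,s)$ is convex, proper and lower semicontinuous for every $s$. We write $\prox_{\tau f}(v)=\arg\min_w \tau f(w)+\frac12\|w-v\|^2$. The indicator $\iota_{\mathcal C}$ is $0$ on $\mathcal C$ and $+\infty$ elsewhere. The blocks of a tuple of vectors carry superscripts, and real matrices act on tuples blockwise. Thus, if $\one$ is the vector of ones and $t\in\sX$, then $\one t=(t,\dots,t)$. In $\bR^2$, the canonical basis is $(e_1,e_2)$ and the coordinates of $w$ are $w_{(1)},w_{(2)}$. We set $\Var(y)=\bE\|y-\bE y\|^2$ and, for nonnegative r.v.\ $a_n$,
\[
\oE(a_n)=\limsup_{n\to\infty}\frac1n\sum_{l=1}^n\bE(a_l).
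\]
Starting points $x_0$ are square integrable and independent of the samples.

\paragraph{Sampling patterns.}
A \emph{pattern} is a nonzero vector $b\in\{0,1,\dots,m\}^m$. Problem~\eqref{eq:pb} has pattern $b$ if $\xi=(\xi^1,\dots,\xi^m)$ has independent components, $f_i(\cdot,\xi)$ depends only on $\xi^{b_i}$ when $b_i\neq0$, and $f_i$ is deterministic when $b_i=0$. A set of indices is \emph{tied} if $b$ is constant and nonzero on it. The setting of~\cite{sbh} is $b=(1,1)$.

\paragraph{Schemes.}
A \emph{scheme storing $d$ vectors} consists of indices $i(1),\dots,i(k)\in\{1,\dots,m\}$, steps $\tau_1,\dots,\tau_k>0$, real matrices $B,N,U,V$ with $N$ strictly lower triangular, and real rows $p,q$. Given a state $x\in\sX^d$ and a sample $s$, it makes $k$ successive calls
\[
y^j=\prox_{\tau_jf_{i(j)}(\cdot,s)}(v^j),\qquad v=Bx+Ny,
\]
and returns the new state $x^+=Ux+Vy$ and the output $\hat y=px+qy\in\sX$. Applied to $x_n$ and $\xi_{n+1}$, it produces $x_{n+1}$ and $\hat y_{n+1}$.

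The scheme is \emph{frugal} if each function is called once, in any order. It is \emph{exact} if, for all deterministic strongly convex functions $f_1,\dots,f_m$ on $\bR$ with Lipschitz derivatives, the map $x\mapsto x^+$ has a fixed point, and the output at every fixed point minimizes $\sum_if_i$. This is a weak form of the fixed point encoding property of~\cite{ryu}. A \emph{method storing $d$ vectors} is a family, indexed by $\gamma>0$, of exact schemes storing $d$ vectors. The dependence on $\gamma$ is arbitrary.

\paragraph{Averaged schemes.}
Let $K\in\bR^{m\times m}$ be lower triangular and let $Z\in\bR^{m\times(m-1)}$. Suppose that
\[
\ker Z^T=\bR\one,\qquad Q:=K+K^T-ZZ^T\succeq0,\qquad \ker Q=\bR\one .
\]
Then $K_{ii}>0$ for all $i$. The \emph{averaged scheme} $(K,Z)$ with step $\gamma$ is
\begin{equation}
\label{eq:avg}
Zx_n=Ky_{n+1}+\gamma u_{n+1},\qquad u^i_{n+1}\in\partial f_i(y^i_{n+1},\xi_{n+1}),\qquad x_{n+1}=x_n-Z^Ty_{n+1},
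\end{equation}
with output $y^1_{n+1}$. Row $i$ of the first equation determines $y_{n+1}^i$ by one proximal step of size $\gamma/K_{ii}$. Up to a change of variables, these are all the frugal resolvent splittings with $m-1$ vectors whose iteration map is averaged nonexpansive~\cite[Th.~4.5]{acgn}. Our proofs do not use this characterization.

Define
\[
c=K\one,\qquad P=\{i:\ c_i>0\}.
\]
We call the elements of $P$ the \emph{sources} of the scheme. Since $c_1=K_{11}$, the index $1$ is always a source. From $Q\one=0$ we get $K^T\one=-c$ and $\sum_ic_i=0$. The matrix $Z$ is injective with range $\one^\perp$. Hence, for $t\in\sX$ and $u\in\sX^m$,
\begin{equation}
\label{eq:solv}
Zx=ct+\gamma u\ \text{ has a solution } x\quad\Longleftrightarrow\quad \textstyle\sum_iu^i=0 .
\end{equation}
A state is fixed if and only if $y=\one t$ for some $t$. By~\eqref{eq:solv}, for deterministic differentiable convex functions, the outputs at the fixed points are exactly the minimizers. In particular, averaged schemes are exact.

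\section{Main theorems}
\label{sec:main}

We use the following assumptions.

\begin{assumption}
\label{as:L2}
There are $x_\star\in\sX$, $\sigma>0$ and square integrable maps $\varphi^1,\dots,\varphi^m$ such that $f_i(x_\star,\xi)$ is integrable, $\varphi^i(\xi)\in\partial f_i(x_\star,\xi)$ almost surely, $\sum_i\bE\varphi^i(\xi)=0$ and $\sum_i\Var(\varphi^i(\xi))\le\sigma^2$.
\end{assumption}

\begin{assumption}
\label{as:coer}
The function $H$ is coercive.
\end{assumption}

\begin{assumption}
\label{as:sc}
Each $f_i(\cdot,s)$ is $\mu_i$-strongly convex, where $\mu_i\ge0$ and $\sum_i\mu_i=\mu>0$, and has an $L$-Lipschitz gradient. The value $L=\infty$ is allowed, and means that neither smoothness nor finiteness is required.
\end{assumption}

Under Assumption~\ref{as:L2}, $H$ is well defined with values in $(-\infty,+\infty]$, and $x_\star$ belongs to $S=\arg\min H$. A method is \emph{consistent for the pattern $b$} if, for every problem with pattern $b$ satisfying Assumptions~\ref{as:L2} and~\ref{as:coer}, every $x_0$ and every $\varepsilon>0$,
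\begin{equation}
\label{eq:cons}
\limsup_{n\to\infty}\frac1n\sum_{l=1}^n\bP\big(\dist(\hat y_l,S)>\varepsilon\big)\xrightarrow[\gamma\to0]{}0 .
\end{equation}

\begin{theorem}
\label{th:memory}
The least number of vectors stored by a frugal method that is consistent for $b$ is
\[
\begin{cases}
m&\text{if $\{1,\dots,m\}$ is tied, or if $m=2$ and $b_1b_2\neq0$,}\\
m-1&\text{otherwise.}
\end{cases}
\]
If $\{1,\dots,m\}$ is tied, the lower bound holds without frugality, in the following form. There are two strongly convex problems on $\bR^2$ with pattern $b$, satisfying Assumption~\ref{as:L2}, with minimizers $(1,1)$ and $(-1,-1)$. Every exact scheme storing fewer than $m$ vectors, run on both with the same starting point and samples, generates the same states. At each iteration, at least one of the two outputs is at distance at least $1$ from its minimizer.
\end{theorem}

\begin{theorem}
\label{th:sign}
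An averaged scheme $(K,Z)$ is consistent for $b$ if and only if its set of sources $P$ is not tied. More precisely:
\begin{itemize}
\item[(a)] If $P$ is not tied, then for every problem with pattern $b$ satisfying Assumptions~\ref{as:L2} and~\ref{as:coer}, every $x_0$ and every $i$,
\[
\oE\big(\dist(y_n^i,S)\big)\xrightarrow[\gamma\to0]{}0 .
\]
\item[(b)] If $P$ is tied, there is a strongly convex problem on $\bR^2$ with pattern $b$, satisfying Assumption~\ref{as:L2}, such that $\|y_n^i-x_\star\|\to1$ for every $\gamma>0$, every $x_0$, every $i$ and every sequence of samples.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{th:error}
Fix an averaged scheme $(K,Z)$ and a pattern $b$. Let $\mu,\sigma>0$, $L\in[\mu,\infty]$ and $0<\gamma\le1/\mu$. Let $\cE$ be the supremum of $\oE(\|y_n-\one x_\star\|^2)$ over the problems with pattern $b$, in any dimension, that satisfy Assumptions~\ref{as:L2} and~\ref{as:sc}, and over the starting points. Then
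\[
\cE\asymp
\begin{cases}
\dfrac{\gamma\sigma^2}{\mu}&\text{if $P$ is not tied,}\\[3mm]
\min\Big\{\dfrac{\sigma^2}{\mu^2},\ \dfrac{\gamma\sigma^2}{\mu}(1+\gamma L)\Big\}&\text{if $P$ is tied,}
\end{cases}
\]
where $\asymp$ means equality up to positive factors depending only on $(K,Z)$. The lower bounds are attained in dimension at most two, from every starting point.
\end{theorem}

The idea behind the lower bounds is a dimension count. A minimizer and its $m$ subgradients, which sum to zero, amount to $m$ free vectors. A state made of $m-1$ vectors must therefore be a fixed point for problems with different minimizers. When the samples alternate between such problems, the state does not move, and the output follows the minimizer of the current sample.

We add some comments.

\paragraph{Scope.}
Assumptions~\ref{as:L2} and~\ref{as:coer} correspond to Assumptions 6 and 7(a) of~\cite{sbh}. By the Markov and Jensen inequalities, Theorem~\ref{th:sign}(a) gives, for the points $y^i_n$, all three conclusions of the theorem of~\cite{sbh}. It needs no smoothness, no regularity of the domains and no supercoercivity.

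The last part of Theorem~\ref{th:memory} is proved one iteration at a time. It therefore also applies when the exact scheme varies with $n$, for instance to~\eqref{eq:sdr} with decreasing steps. It does not apply to inexact iterations, such as the composition of the proximity operators, whose fixed points are biased even without noise.

\paragraph{Classical schemes.}
Algorithm~\eqref{eq:sdr} is the averaged scheme with $Z=(1,-1)^T$ and $K=\left(\begin{smallmatrix}1&0\\-2&1\end{smallmatrix}\right)$, so that $c=(1,-1)$. The schemes of Ryu~\cite{ryu} and of Malitsky and Tam~\cite{mt} have $c=(1,0,\dots,0,-1)$. Each of the three is consistent for $b$ if and only if $b_1=0$. Independent sampling does not help them.

Consider instead the reduced product space scheme~\cite{campoy}, which we call the \emph{star scheme}:
\begin{equation}
\label{eq:star}
y^i=\prox_{\gamma f_i}(x^i)\ \ (i<m),\quad
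y^m=\prox_{\frac{\gamma}{m-1}f_m}\Big(\frac{\sum_{i<m}(2y^i-x^i)}{m-1}\Big),\quad
(x^+)^i=x^i+y^m-y^i .
\end{equation}
Here $Z=\left(\begin{smallmatrix}I\\-\one^T\end{smallmatrix}\right)$, $K=\left(\begin{smallmatrix}I&0\\-2\one^T&m-1\end{smallmatrix}\right)$ and $Q=ZZ^T$. Its sources are $1,\dots,m-1$, so it is consistent as soon as two of the first $m-1$ functions are sampled independently. Iteration~\eqref{eq:repair} is the star scheme for the three functions $(0,f,g)$, where the zero function is a deterministic source.

\paragraph{Smooth problems.}
For a deterministic $\mu$-strongly convex and $L$-smooth $f$, the step $\gamma=1/\sqrt{\mu L}$ optimizes the linear rate bound of the Douglas-Rachford algorithm~\cite{gb}. At this step, Theorem~\ref{th:error} gives $\cE\asymp\sigma^2/\mu^2$ for~\eqref{eq:sdr}. Minimizing a single sample already achieves this order. With~\eqref{eq:repair}, the error is smaller by a factor of order $\sqrt{L/\mu}$. The proof shows that the term $\gamma^2L\sigma^2/\mu$ is a squared bias, which neither averaging nor under-relaxation removes.

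\section{Proofs}
\label{sec:proofs}

We first describe the exact schemes with few vectors. We then prove the upper and the lower bounds of Theorems~\ref{th:sign} and~\ref{th:error}, and finally deduce Theorem~\ref{th:memory}.

\subsection{Exact schemes with few vectors}

For frugal schemes that encode all monotone inclusions, the next lemma is contained in~\cite[Th.~3.3]{mt} and~\cite[Lem.~3.3]{acgn}. Perturbing the problem at a fixed point is an idea from~\cite{ryu,mt}. We combine it with a limit of steep functions in order to allow repeated calls.

\begin{lemma}
\label{lem:struct}
An exact scheme has $d\ge m-1$. If $d=m-1$, then $U=I$, $V\one=0$, $p=0$ and $q\one=1$. If in addition the scheme is frugal, then $\sum_j((N\one)_j-1)/\tau_j=0$.
\end{lemma}

\begin{proof}
Let $\sX=\bR$. For $h>0$, $t\in\bR$ and $u\in\bR^m$ with $\sum_iu^i=0$, set $f_i(w)=u^iw+\frac h2(w-t)^2$. The minimizer of the sum is $t$, and the calls are
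\begin{equation}
\label{eq:steep}
y^j-t=\frac{v^j-t-\tau_ju^{i(j)}}{1+\tau_jh}.
\end{equation}
Thus $v$ and $y$ are linear in $(x,t,u)$. The triples $(x,t,u)$ such that $x$ is a fixed point form a vector space $E_h$. Every pair $(t,u)$ occurs in $E_h$ by exactness, so $\dim E_h\ge m$.

Let $(x,t,u)\in E_h$ and fix $i$. We claim that some call $j$ to $f_i$ returns $t$, so that
\begin{equation}
\label{eq:reveal}
u^i=(v^j-t)/\tau_j .
\end{equation}
Suppose not. Add to $f_i$ a smooth function $\psi$ with $|\psi''|\le h/2$ and $\psi'(t)\ne0$, whose support is compact and avoids the values returned by the calls to $f_i$. Every call returns the same value as before. Hence $x$ is still a fixed point with output $t$. But $t$ is no longer the minimizer, which contradicts exactness.

Choose $m$ orthonormal vectors in each $E_h$, and let $h\to\infty$ along a sequence on which they converge. Their limits span a space $E$ of dimension $m$. Every $(x,t,u)\in E$ is a limit of triples $(x_h,t_h,u_h)\in E_h$. By~\eqref{eq:steep} and induction on $j$, the corresponding $v_h^j$ are bounded and $y_h^j\to t$. Therefore
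\begin{equation}
\label{eq:limit}
x=Ux+tV\one,\qquad t=px+tq\one,\qquad v_h\to Bx+tN\one .
\end{equation}
If $(x,t)=0$, then $v_h\to0$, and~\eqref{eq:reveal} gives $u=0$. So the map $(x,t,u)\mapsto(x,t)$ is injective on $E$, and $m\le d+1$.

If $m=d+1$, this map is onto. Then~\eqref{eq:limit} holds for all $(x,t)$, which gives the four identities. If the scheme is frugal, \eqref{eq:reveal} holds for every call. For $(x,t)=(0,1)$ its limit reads $u^{i(j)}=((N\one)_j-1)/\tau_j$, and these numbers sum to zero.
\end{proof}

\subsection{Upper bounds}

Fix an averaged scheme. From now on, $C$ denotes positive constants that depend only on $(K,Z)$. Write $\|y\|_Q^2=\ps{Qy,y}$. Since $\ker Q=\bR\one$,
\begin{equation}
\label{eq:gap}
\|y^i-y^j\|\le C\|y\|_Q\qquad(y\in\sX^m).
\end{equation}
We use the standard computation behind averagedness~\cite{tam,acgn}. If $Zx=Ky+\gamma u$ and $Zx'=ct+\gamma u'$, then $x^+=x-Z^Ty$ satisfies
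\begin{equation}
\label{eq:id}
\|x^+-x'\|^2=\|x-x'\|^2-\|y\|_Q^2-2\gamma\ps{u-u',y-\one t}.
\end{equation}
Indeed, with $e=y-\one t$ we have $Z^Ty=Z^Te$ and $Z(x-x')=Ke+\gamma(u-u')$. It remains to expand the square and to use $2\ps{Ke,e}-\|Z^Te\|^2=\|y\|_Q^2$.

Let Assumption~\ref{as:L2} hold. We have $\|\prox_{\tau f_i(\cdot,s)}(v)-x_\star\|\le\|v-x_\star-\tau\varphi^i(s)\|$ for almost every $s$, so all the variables in~\eqref{eq:avg} are square integrable. For a fixed state $x$, let $y=y(\xi)$ and $u=u(\xi)$ be given by one iteration, and set
\[
A=\bE\|y\|_Q^2,\qquad M=\bE\ps{u-\varphi,y-\one x_\star},\qquad W=\Var(y).
\]
By monotonicity of the subdifferentials, each block contributes a nonnegative term to $M$. We write $A_n,M_n,W_n$ for the values at $x=x_n$.

\begin{lemma}
\label{lem:descent}
Suppose that, for some $\Lambda\ge1$ and every state $x$,
\begin{equation}
\label{eq:W}
W\le C\Lambda\,(A+\gamma M+\gamma^2\sigma^2).
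\end{equation}
Then $\oE(A_n+\gamma M_n)\le C\Lambda\gamma^2\sigma^2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:solv}, there is $x'$ with $Zx'=cx_\star+\gamma\bE\varphi$. We have
\[
\bE\ps{u-\bE\varphi,y-\one x_\star}=M+\bE\ps{\varphi-\bE\varphi,y-\bE y}\ge M-\sigma\sqrt W .
\]
By~\eqref{eq:W} and Young's inequality, $2\gamma\sigma\sqrt W\le\frac12(A+\gamma M)+C\Lambda\gamma^2\sigma^2$. Hence~\eqref{eq:id} gives
\[
\bE\|x^+-x'\|^2\le\|x-x'\|^2-\tfrac12(A+\gamma M)+C\Lambda\gamma^2\sigma^2 .
\]
Take $x=x_n$, integrate, and sum over $n$.
\end{proof}

The quantity $A$ measures only the disagreement between the points $y^i$. It does not see fluctuations that they have in common. The next lemma is the key step: a source prevents such a common movement as long as its own sample is held fixed.

\begin{lemma}
\label{lem:var}
If the problem has pattern $b$ and $P$ is not tied, then $W\le CA$.
\end{lemma}

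\begin{proof}
Let $i\in P$, and let $s,s'$ be samples with $f_i(\cdot,s)=f_i(\cdot,s')$. Set $\Delta=y(s)-y(s')$. By~\eqref{eq:avg}, $\gamma(u(s)-u(s'))=-K\Delta$. Monotonicity of $\partial f_i(\cdot,s)$ gives
\[
0\ge\ps{(K\Delta)^i,\Delta^i}=c_i\|\Delta^i\|^2+\sum_jK_{ij}\ps{\Delta^j-\Delta^i,\Delta^i}.
\]
As $c_i>0$, \eqref{eq:gap} yields $\|\Delta^i\|\le C\|\Delta\|_Q$. Using~\eqref{eq:gap} again,
\begin{equation}
\label{eq:resample}
\|y(s)-y(s')\|\le C\big(\|y(s)\|_Q+\|y(s')\|_Q\big).
\end{equation}

Let $\xi'$ be an independent copy of $\xi$, so that $2W=\bE\|y(\xi)-y(\xi')\|^2$. If $b_i=0$ for some source $i$, apply~\eqref{eq:resample} to $(\xi,\xi')$. Otherwise, there are sources $i,j$ with distinct nonzero $b_i,b_j$. Let $\xi''$ be obtained from $\xi'$ by replacing its component $b_i$ with that of $\xi$. Then $\xi''$ has the law of $\xi$, and
\[
f_i(\cdot,\xi)=f_i(\cdot,\xi''),\qquad f_j(\cdot,\xi'')=f_j(\cdot,\xi').
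\]
Apply~\eqref{eq:resample} to $(\xi,\xi'')$ and to $(\xi'',\xi')$, and use the triangle inequality in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sign}(a)]
By Lemma~\ref{lem:var}, \eqref{eq:W} holds with $\Lambda=1$. This is all that we use about the pattern. Let $\bar y_n=\bE(y^1_{n+1}\mid x_n)$. By~\eqref{eq:gap},
\[
\bE\big(\|y_{n+1}-\one\bar y_n\|^2\mid x_n\big)\le C(A_n+W_n).
\]
Lemma~\ref{lem:descent} and~\eqref{eq:W} then give
\begin{equation}
\label{eq:close}
\oE\big(\|y_{n+1}-\one\bar y_n\|^2\big)\le C\gamma^2\sigma^2,\qquad \oE(M_n)\le C\gamma\sigma^2 .
\end{equation}

As in~\cite{sbh,bhs-fb}, we use integrated Moreau envelopes. Set
\begin{gather*}
D_i(w,s)=f_i(w,s)-f_i(x_\star,s)-\ps{\varphi^i(s),w-x_\star}\ge0,\\
\Psi_\gamma(w)=\sum_i\bE\min_{w'}\Big\{D_i(w',\xi)+\frac{\|w'-w\|^2}{2\gamma}\Big\}.
\end{gather*}
The subgradient inequality gives $D_i(y^i,\xi)\le\ps{u^i-\varphi^i,y^i-x_\star}$. Since $\bar y_n$ is independent of $\xi_{n+1}$, we may bound $\Psi_\gamma(\bar y_n)$ by choosing $w'=y^i_{n+1}$ in the $i$-th term. With~\eqref{eq:close}, this gives $\oE(\Psi_\gamma(\bar y_n))\le C\gamma\sigma^2$.

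The function $\Psi_\gamma$ is convex and satisfies $0\le\Psi_\gamma(w)\le m\|w-x_\star\|^2/(2\gamma)$, so it is continuous. By monotone convergence, it increases to $H-H(x_\star)$ as $\gamma\downarrow0$. In particular $H$ is lower semicontinuous, $S$ is convex and compact, and $\Psi_\gamma=0$ on $S$.

Fix $\varepsilon>0$. The increasing open sets $\{\Psi_\gamma>0\}$ cover the compact set $\{\dist(\cdot,S)=\varepsilon\}$. Hence there are $\alpha,\gamma_0>0$ such that $\Psi_\gamma\ge\alpha\varepsilon$ on this set for all $\gamma\le\gamma_0$. By convexity on the segment joining $w$ to its projection onto $S$,
\[
\dist(w,S)\le\varepsilon+\Psi_\gamma(w)/\alpha\qquad(w\in\sX,\ \gamma\le\gamma_0).
\]
Therefore $\oE(\dist(y_n^i,S))\le\varepsilon+C\gamma\sigma^2/\alpha+C\gamma\sigma$. Let $\gamma\to0$, and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:error}]
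Let $R=\bE\|y-\one x_\star\|^2$. Strong convexity gives $M\ge\sum_i\mu_i\bE\|y^i-x_\star\|^2$. By~\eqref{eq:gap} and $\gamma\mu\le1$,
\begin{equation}
\label{eq:R}
R\le C\Big(A+\frac M\mu\Big)\le\frac{C}{\gamma\mu}(A+\gamma M).
\end{equation}
So~\eqref{eq:W} implies $\cE\le C\Lambda\gamma\sigma^2/\mu$, by Lemma~\ref{lem:descent}. It remains to find admissible values of $\Lambda$.

If $P$ is not tied, $\Lambda=1$ is admissible by Lemma~\ref{lem:var}. In all cases $\Lambda=1/(\gamma\mu)$ is admissible, by~\eqref{eq:R} and $W\le R$. Finally, the first row of~\eqref{eq:avg} shows that $K_{11}y^1+\gamma u^1$ does not depend on the sample. Hence
\begin{equation}
\label{eq:first}
W\le C\big(A+\Var(y^1)\big)\le C\big(A+\gamma^2\Var(u^1)\big).
\end{equation}
If $L<\infty$, the Baillon-Haddad inequality~\cite{bc} reads $\|u^1-\varphi^1\|^2\le L\ps{u^1-\varphi^1,y^1-x_\star}$. Thus $\Var(u^1)\le2LM+2\sigma^2$, and $\Lambda=1+\gamma L$ is admissible.
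\end{proof}

Only the smoothness of $f_1$ was used, as in~\cite{sbh}.

\subsection{Lower bounds for averaged schemes}

The next lemma shows that a state fixed by all the samples governs the outputs from every starting point.

\begin{lemma}
\label{lem:trap}
Suppose that $f_1(\cdot,s)$ is $1$-strongly convex for every $s$. Suppose that there are points $t_s$ and subgradients $u_s^i\in\partial f_i(t_s,s)$ such that $\sum_iu^i_s=0$ and $ct_s+\gamma u_s$ does not depend on $s$. Then $\sum_n\|y_n-\one t_{\xi_n}\|^2$ is finite for every sequence of samples, and has finite expectation.
\end{lemma}

\begin{proof}
By~\eqref{eq:solv}, one state $x'$ satisfies $Zx'=ct_s+\gamma u_s$ for all $s$. By~\eqref{eq:id},
\[
\|x_n-x'\|^2\le\|x_{n-1}-x'\|^2-\|y_n\|_Q^2-2\gamma\|y_n^1-t_{\xi_n}\|^2 .
\]
Summing and using~\eqref{eq:gap}, we bound the series by $C(1+1/\gamma)\|x_0-x'\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sign}(b)]
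Let the common sample $s$ of the sources be uniform on $\{1,2\}$. On $\bR^2$, set
\begin{equation}
\label{eq:box}
f_i(w,s)=\tfrac12\|w\|^2+\iota_{\{w_{(s)}=1\}}(w)\quad(i\in P),\qquad f_i=\iota_{(-\infty,1]^2}\quad(i\notin P).
\end{equation}
Assumption~\ref{as:L2} holds with $x_\star=(1,1)$, $\varphi^i(s)=x_\star-2e_s$ for $i\in P$, and $\varphi^i=0$ otherwise.

Take $t_s=e_s$ and $u_s^i=-c_ie_s/\gamma$. The subdifferential of $f_i(\cdot,s)$ at $e_s$ is $\bR e_s$ if $c_i>0$, and $\bR_+e_s$ if $c_i\le0$. In both cases it contains $u^i_s$. Moreover $\sum_iu_s^i=0$ and $ct_s+\gamma u_s=0$. By Lemma~\ref{lem:trap}, $y_n^i-e_{\xi_n}\to0$, while $\|e_s-x_\star\|=1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:error}]
Replace $f_i(w,s)$ by $(\sigma^2/\mu)f_i(\mu w/\sigma,s)$. This turns a problem with parameters $(1,1,L/\mu)$, run with step $\gamma\mu$, into one with parameters $(\mu,\sigma,L)$, run with step $\gamma$. It multiplies the iterates by $\sigma/\mu$. So we assume $\mu=\sigma=1$ and $\gamma\le1\le L$. It suffices to prove that $\cE\ge\gamma/C$ always, and that $\cE\ge\min\{1,\gamma^2L\}/C$ when $P$ is tied.

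\medskip\noindent\emph{The term $\gamma$.}
Let $\sX=\bR$ and choose $j$ with $b_j\ne0$. Let $f_j(w,s)=w^2/2+sw$, with $s$ uniform on $\{-1,1\}$, and let the other functions be zero. Then $x_\star=0$.

Choose $\ell$ with $Z\ell=c$, and set $\omega_n=\ell^Tx_n$. Multiplying the first equation of~\eqref{eq:avg} by $\one^T$ gives $c^Ty_{n+1}=\gamma u^j_{n+1}$. Since $Z$ is injective, the same equation also bounds $x_n$. Writing $s_{n+1}$ for the current sign, we obtain
\[
\omega_{n+1}=\omega_n-\gamma(y^j_{n+1}+s_{n+1}),\qquad|\omega_n|\le C(\|y_{n+1}\|+\gamma).
\]
We have $\bE(\omega_ns_{n+1})=0$, and
\[
(y_{n+1}^j+s_{n+1})^2\ge\tfrac12-\|y_{n+1}\|^2,\qquad|\omega_ny^j_{n+1}|\le C\|y_{n+1}\|^2+\gamma/8 .
\]
Expanding the square, we find $C_1$, depending only on $(K,Z)$, such that
\[
\bE\,\omega_{n+1}^2\ge\bE\,\omega_n^2+\gamma^2/4-C_1\gamma\,\bE\|y_{n+1}\|^2 .
\]
If $\oE(\|y_n\|^2)<\gamma/(4C_1)$, then $\bE\,\omega_n^2\to\infty$. The bound on $|\omega_n|$ then forces $\bE\|y_n\|^2\to\infty$, a contradiction. Hence $\cE\ge\gamma/(4C_1)$.

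\medskip\noindent\emph{The term $\gamma^2L$.}
Let $P$ be tied. The class of problems increases with $L$, so we may replace $L$ by $\min\{L,\gamma^{-2}\}$ and assume $\gamma^2L\le1$. Set
\[
\chi=\sum_{i\ge2}|c_i|>0,\qquad\theta=\min\Big\{\frac14,\frac1{80\chi^2}\Big\}.
\]
If $(\gamma L)^2<66/\theta$, then $\gamma^2L\le C\gamma$ and the previous bound suffices. Otherwise, set
\[
\eta=\frac{10\chi}{\gamma L}\le1,\qquad\delta=\theta\gamma^2L\le\frac14,\qquad r=\frac{\sqrt\delta}2\ge\delta .
\]
Let the common sample $s$ of the sources be uniform on $\{-1,1\}$. In $\bR^2$, define
\[
t_s=(r,s\delta),\qquad
u^i_s=\frac\delta\gamma\Big((c_i+\eta|c_i|)\frac\delta r,\ -sc_i\Big)\quad(i\ge2),\qquad
u_s^1=-\sum_{i\ge2}u_s^i .
\]
For every $i$, including $i=1$, the second coordinate of $c_it_s+\gamma u^i_s$ is zero and the first does not depend on $s$. For $i\ge2$,
\begin{equation}
\label{eq:prod}
\ps{u_s^i,t_s}=\frac{\eta|c_i|\delta^2}{\gamma},\qquad
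\ps{u_s^i,t_{-s}}=\frac{(2c_i+\eta|c_i|)\delta^2}{\gamma},\qquad
\|u_s^i\|^2\le\frac{5c_i^2\delta^2}{\gamma^2}.
\end{equation}

We now construct functions with $\nabla f_i(t_s,s)=u_s^i$. When $\ps{v,t}>0$, let
\[
\psi_{v,t}(w)=\frac{\max\{0,\ps{v,w}\}^2}{2\ps{v,t}} .
\]
This function is convex. Its gradient is $\|v\|^2/\ps{v,t}$-Lipschitz, equals $v$ at $t$, and vanishes where $\ps{v,w}\le0$. For $i\ge2$, set
\[
f_i(\cdot,s)=
\begin{cases}
\psi_{u^i_s,t_s}&\text{if }c_i>0,\\
0&\text{if }c_i=0,\\
\psi_{u^i_1,t_1}+\psi_{u^i_{-1},t_{-1}}&\text{if }c_i<0.
\end{cases}
\]
When $c_i<0$, the second product in~\eqref{eq:prod} is negative. Hence $\nabla f_i(t_s,s)=u^i_s$ in all three cases. By~\eqref{eq:prod}, the gradient of each $\psi$ above has Lipschitz constant at most $5|c_i|/(\eta\gamma)\le L/2$.

For $i=1$, let $v_s=u_s^1-t_s+se_2$. By~\eqref{eq:prod}, $\|t_s\|\le1$ and $\eta\chi\delta/\gamma=10\chi^2\theta\le1/8$,
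\[
\ps{v_s,t_s}=\delta-r^2-\delta^2-\frac{\eta\chi\delta^2}{\gamma}\ge\frac\delta4,\qquad
\|v_s\|^2\le\Big(\frac{\sqrt5\chi\delta}{\gamma}+2\Big)^2\le\frac{10\chi^2\delta^2}{\gamma^2}+8 .
\]
Set
\[
f_1(w,s)=\tfrac12\|w\|^2-sw_{(2)}+\psi_{v_s,t_s}(w).
\]
This function is $1$-strongly convex, and $\nabla f_1(t_s,s)=u_s^1$. The Lipschitz constant of its gradient is at most
\[
1+\frac{40\chi^2\delta}{\gamma^2}+\frac{32}\delta\le\frac L2+\frac{33}{\delta}=\frac L2+\frac{33L}{\theta(\gamma L)^2}\le L .
\]

Only the sources depend on $s$, so the problem has pattern $b$. At the origin, $\nabla f_1(0,s)=-se_2$ and the other gradients vanish. Thus Assumptions~\ref{as:L2} and~\ref{as:sc} hold with $x_\star=0$ and $\mu=\sigma=1$. By Lemma~\ref{lem:trap}, the first coordinate of each $y^i_n$ converges to $r$, along every sequence of samples and in $L^2$. Hence $\cE\ge r^2=\theta\gamma^2L/4$.
\end{proof}

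This last problem and the limit $r$ do not depend on $Z$, so relaxation has no effect on the bias. The problem involves finitely many functions, all smooth, and $f_1$ is strongly convex. For algorithm~\eqref{eq:sdr}, it therefore satisfies all the assumptions of~\cite{sbh}.

\subsection{Proof of Theorem~\ref{th:memory}}

\emph{Sufficiency.}
Apply the star scheme~\eqref{eq:star} to the $m+1$ functions $(0,f_1,\dots,f_m)$. The first call is the identity, so this is an exact frugal scheme for $f_1,\dots,f_m$ storing $m$ vectors. It has a deterministic source. By Theorem~\ref{th:sign}(a), it is consistent for every pattern.

In the second case of the theorem, either some $b_i$ is zero, or $m\ge3$ and $b$ takes two distinct nonzero values. We can then number the functions so that $\{1,\dots,m-1\}$ is not tied. The star scheme for $f_1,\dots,f_m$ is consistent and stores $m-1$ vectors.

\medskip\noindent\emph{Necessity.}
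By Lemma~\ref{lem:struct}, it remains to exclude $d=m-1$ in the first case of the theorem.

Suppose that $\{1,\dots,m\}$ is tied. Let the common sample $s$ be uniform on $\{1,2\}$. For $a=\pm1$ and every $i$, set
\[
f_i(w,s)=\tfrac12\|w\|^2+\iota_{\{w_{(s)}=a\}}(w).
\]
Assumption~\ref{as:L2} holds with $x_\star=(a,a)$ and $\varphi^i(s)=x_\star-2ae_s$. The functions are separable, so a scheme acts on the two coordinates separately.

In coordinate $s$, every call returns $a$. Since $U=I$ and $V\one=0$, this coordinate of the state does not change. In the other coordinate, call $j$ divides its input by $1+\tau_j$, whatever the value of $a$. By induction, the states do not depend on $a$, and neither does coordinate $3-s$ of the output. That coordinate is at distance at least $1$ from $1$ or from $-1$. This proves the last part of the theorem. For $\varepsilon=1/2$, the left sides of~\eqref{eq:cons} for the two problems have sum at least $1$ for every $\gamma$, so the method is not consistent.

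Finally, let $m=2$ and $b_1b_2\ne0$, and consider a frugal method with $d=1$. One of the two functions, say $f_1$, is called first along a sequence $\gamma\to0$. Lemma~\ref{lem:struct} gives $N_{21}=1+\tau_2/\tau_1>1$. Take the problem~\eqref{eq:box} with $P=\{1\}$, which has pattern $b$. At the state $x=0$, the first call returns $e_s$. The second call projects $N_{21}e_s$ onto $(-\infty,1]^2$, and also returns $e_s$. By Lemma~\ref{lem:struct}, $x^+=0$ and $\hat y=e_s$. So from $x_0=0$, every output is at distance $1$ from $x_\star=(1,1)$. \qed

\section{Application to structured regularization}
\label{sec:app}

The experiment of~\cite{sbh} concerns support vector machines with an overlapping group lasso penalty. The sampled functions are
\[
f(w,\xi)=\max\{0,1-\lambda\ps{w,a}\},\qquad g(w,\xi)=J\,\|w_{I_j}\| .
\]
Here $a$ is a feature vector, $\lambda\in\{-1,1\}$ is its label, $I_1,\dots,I_J$ are groups of coordinates, and $j$ is uniform on $\{1,\dots,J\}$. The hinge loss is not differentiable, so the theorem of~\cite{sbh} does not apply to it.

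Assume that $\bE\|a\|^2<\infty$ and that the groups cover all the coordinates. Then $H$ is coercive. The functions are finite and integrable, so subdifferentiation commutes with expectation~\cite{bert}. Their subgradients are bounded by $\|a\|$ and $J$. Hence Assumption~\ref{as:L2} holds, and Theorem~\ref{th:sign}(a) applies to iteration~\eqref{eq:repair}.

On this problem, the same conclusion holds for the original algorithm~\eqref{eq:sdr}. Indeed, $\Var(u^1)\le\bE\|a\|^2$. After increasing $\sigma$ so that $\sigma^2\ge\bE\|a\|^2$, inequality~\eqref{eq:first} gives~\eqref{eq:W} with $\Lambda=1$, which is all that the proof of Theorem~\ref{th:sign}(a) needs.

Hard constraints change the picture. For $m=2$, problem~\eqref{eq:box} asks for the signal of least norm that matches a stream of exact measurements and satisfies a fixed upper bound. Algorithm~\eqref{eq:sdr} fails on it for every step and every starting point, whereas Theorem~\ref{th:sign}(a) applies to~\eqref{eq:repair}.

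To impose constraints in the classification problem, add as a third function the indicator of a polyhedron, drawn uniformly from a finite family with nonempty intersection. The normal cone of the intersection is the sum of the normal cones, so Assumption~\ref{as:L2} still holds. If the observation, the group and the polyhedron are drawn independently, the star scheme~\eqref{eq:star} is consistent with two stored vectors. If they are dependent in an arbitrary way, adding the zero function as a source gives a consistent scheme with three.

\end{document}
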